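# Solving Implicit Linear Programs by Nested Random Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a point in a convex set $K\subseteq\mathbb R^n$ given by a separation oracle whose normals come from a fixed, unknown set of $m$ vectors, as they do for a linear program with $m$ inequalities. Suppose that $m\le 2^{n^\delta}$ for a small constant $\delta>0$, that $K$ lies in a cube of width $R$, and that $K$ is empty or contains a cube of width $2^{-L}R$. We give a randomized algorithm that uses, in expectation, $nL\,\mathrm{polylog}\,n$ oracle calls and $O(n^{2.396}L)$ real arithmetic operations. The fastest earlier cutting plane methods use order $n^3L$ operations. Our exponent can be taken arbitrarily close to $9/4$ if the exponent of matrix multiplication is 2.

## 1 Introduction

Many linear programs are presented by a procedure that finds a violated inequality, rather than by a list of inequalities. The Ellipsoid method solves such programs in polynomial time [Grötschel et al. 1988]. An algorithm in this model has two costs: the calls to the oracle, and the work of choosing the query points.

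The first cost is well understood. Vaidya [1996] reduced it to about $nL$ calls, which is optimal. Bertsimas and Vempala [2004] matched this bound by querying an average of random points. The second cost was brought close to $n^3$ by Lee, Sidford and Wong [2015], and to about $n^3L$ by Jiang, Lee, Song and Wong [2020], who conjectured that this is optimal for general convex sets. A deterministic method with quadratic work per call appeared recently [arXiv 2026b]. All of these methods spend at least the time of a dense matrix-vector product on each call.

Bertsimas and Vempala observed that linear programs are special. Their algorithm averages order $n$ random points for a general convex set, but only $O(\log^2m)$ for a polyhedron with $m$ inequalities, because the query point has to be accurate in only $m$ fixed directions. We turn this observation into an algorithm whose total work is close to that of a single matrix multiplication. Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix, and let $\omega=\omega(1,1,1)$.

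**Theorem 1** *Fix $\varepsilon>0$ and a rational $\kappa\in[\frac34,1]$, and let*
$$\gamma=\max\left\{1-\kappa+\omega(1,1,\kappa),\ \ \tfrac12+\omega(1,\kappa,\tfrac14),\ \ \tfrac12+\omega(1,\tfrac34,\tfrac12)\right\}.$$
*There are constants $\delta,c>0$ and a randomized algorithm with the following property. Let $K$ be a convex subset of $[-R/2,R/2]^n$ that is empty or contains a cube of width $2^{-L}R$, where $L\geq1$. Suppose that the normals returned by its separation oracle belong to a fixed set of at most $2^{n^\delta}$ vectors. Then the algorithm finds a point of $K$ or correctly reports that $K$ is empty. In expectation it makes $O(nL\log^cn)$ oracle calls and $O(n^{\gamma+\varepsilon}L)$ real arithmetic operations.*

The bounds of Alman et al. [2025], which give $\omega<2.372$, give $\gamma<2.396$. The recently announced bound $\omega\le9/4$ [OpenAI 2026] gives $\gamma<2.343$. If $\omega=2$, we can take $\gamma=9/4$. The theorem does not refute the conjecture of Jiang et al., but it shows that a hard instance needs more than $2^{n^\delta}$ possible normals.

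The bound is also of interest for explicit programs. Interior point methods take time about $m^\omega$ [Cohen et al. 2019, arXiv 2026a]. For $m\gg n$, the fastest bounds we know contain a term $n^{2.5}$, even for sparse constraints [Lee and Sidford 2015, van den Brand et al. 2021]. Theorem 1 goes below $n^{2.5}$ for programs with at most $n^{1.49}$ nonzero coefficients (Section 6).

Several ingredients have earlier sources. Maintaining nonnegative multipliers by least squares on an active set goes back to Wolfe [1976]. Our determinant argument is close to that of Atkinson and Vaidya [1995]. What we call freezing a cut is a form of the revocation of metric updates used by Gupta et al. [2026] for online inverse optimization. Sampling and sketching appear in the interior point methods above, and layered lazy updates appear in dynamic matrix inversion [van den Brand et al. 2019]. We use the hashing sketch of Charikar et al. [2002], and we handle adaptivity by counting short descriptions, as in Dwork et al. [2015]. The new elements are a recursion whose levels exchange dual certificates, and a way of keeping those certificates valid using only coarse approximations to the rows of a matrix.

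## 2 The algorithm

Given $x\in\mathbb R^n$, the oracle either confirms that $x\in K$ or returns a nonzero $a\in\mathcal N$ with $a^Tz\le a^Tx$ for all $z\in K$. The set $\mathcal N$ has $m$ elements, is fixed in advance, and is unknown to the algorithm. The oracle may choose its answers adaptively, but it does not see the algorithm's coins. Arithmetic operations, comparisons, square roots and random choices have unit cost. We do not analyze bit complexity.

A *cut* is a nonnegative combination of the functions $z\mapsto a^T(x-z)$ obtained from the oracle. Thus a cut has the form $s(z)=b-g^Tz$ and is nonnegative on $K$. We call $g$ its *normal*. For a matrix $X$ with $n$ columns, the *leverage* of $v$ given $v_1,\dots,v_k$ is
$$\operatorname{lev}_X(v\mid v_1,\dots,v_k)=\min_{d\in\mathbb R^k}\Big\{\big\|X\big(v+\textstyle\sum_id_iv_i\big)\big\|^2+\|d\|^2\Big\}.$$

**Definition 1** *Let $x$ be a point and let $X,F$ be matrices with $n$ columns. A $(P,\theta)$-bundle for $(x,X,F)$ consists of marked cuts $s_1,\dots,s_q$ with normals $v_1,\dots,v_q$, where $0\le q\le P$, and a remainder cut $s_0$. The sum $s=s_0+\dots+s_q$, with normal $g$, must satisfy:*

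- **(B1)** $s(x)+\frac12\|Xg\|^2\le \frac q{100}-\theta P$.
- **(B2)** $\|Xg\|^2\le P$ *and* $\|Fg\|_\infty\le\frac14$.
- **(B3)** $\operatorname{lev}_X(v_i\mid v_1,\dots,v_{i-1})\ge\theta$ *for $1\le i\le q$.*

So a bundle contains either many independent cuts or one deep cut. We build a large bundle from small ones, adjusting the multipliers of earlier cuts as each small bundle arrives. The matrix $F$ records how the multipliers at all higher levels will respond, and (B2) keeps them positive.

**Parameters.** Fix a large multiple $h$ of 4 such that $\kappa h$ is an integer, and let $\delta=1/h$. We assume that $n$ is large in terms of $h$; otherwise we use the Ellipsoid method. Put
$$\theta_0=\frac1{200},\qquad \tau_\ell=\frac{50\log n}{\theta_{\ell-1}},\qquad \theta_\ell=\frac{\theta_{\ell-1}}{(64\tau_\ell)^2}\qquad(1\le\ell\le h),$$
$$B=\left\lceil\left(16\,\theta_h^{-2}\,n\log n\right)^{1/h}\right\rceil,\qquad M=B^h,\qquad N=B+B^2+\dots+B^h\le2M.$$
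All $\tau_\ell$ and $1/\theta_\ell$ are polylogarithmic in $n$. Hence $M=n\,\mathrm{polylog}\,n$, and $\log m\le B$. The matrices $F$ have $N$ rows, of which $B^\ell$ are reserved as *slots* for the cuts stored at level $\ell$.

A *sign sketch* with $k$ rows is a matrix with independent uniform entries $\pm1/\sqrt k$. A *probe* for an index $j\le N$ is a vector $u\in[-1,1]^N$ with $u_j=1$. At each level, every index has a current probe, which is replaced when the index *escapes* in step 5 below. Section 5 specifies the probes. Until then we need only that, after at most two escapes within a call, the probe of $j$ is the unit vector $e_j$.

**Procedure** $\mathrm{Bundle}_\ell(x,X,F)$.

If $\ell=0$, query $x$, and halt the whole algorithm if $x\in K$. Otherwise return $s_0=0$ and the marked cut $s_1(z)=a^T(x-z)/(10\|Xa\|)$.

If $\ell\ge1$, let $P=B^\ell$, $p=P/B$ and $\tau=\tau_\ell$. Maintain the following:

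- A cut $s$ with normal $g$, initially zero.
- A list of stored cuts, initially empty. Each has a multiplier $y_i$ and is either *active* or *frozen*.
- A matrix $Z$, initially $X$, and a vector $\zeta$ with one entry per row of $Z$, initially zero.

Steps 1–5 form a *round*. Perform $B$ rounds, stopping earlier if $\|Xg\|^2\ge P$ after a round. Then perform step 6.

1. Let $V$ have the normals of the active cuts as its rows. Let $y$ and $\sigma$ list their multipliers and their values at $x$. Put
$$D=-(I+VZ^TZV^T)^{-1}VZ^TZ,\qquad \Lambda=I+V^TD,\qquad Y=\begin{pmatrix}Z\Lambda\\D\end{pmatrix}.$$
2. With a new sign sketch $\Phi$ of $pB^2$ rows, call $\mathrm{Bundle}_{\ell-1}(x',X',F')$, where
$$x'=x-D^T(\sigma+y-\mathbf 1)-\Lambda^TZ^T\zeta,\qquad X'=\tfrac32\Phi Y,\qquad F'=F\Lambda+\widehat D.$$
Here $\widehat D$ has the rows of $D$ in the slots of the active cuts, and zeros elsewhere. Let $s'$ be the sum of the returned bundle and $g'$ its normal.
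3. Let $d=Dg'$. Add $d$ to $y$, add $s'+\sum_{i\text{ active}}d_is_i$ to $s$, and add $Z\Lambda g'$ to $\zeta$. Store the new marked cuts as active cuts with multiplier 1.
4. Freeze every active cut with $y_i\le\frac12$.
5. Let $r=Fg$. With a new sign sketch $\Psi$ of $PB$ rows, compute $\hat r=\Psi^T\Psi r$. *Pin* every unpinned index $j$ with $|\hat r_j|\ge\tau$. A pinned index *escapes* if $\hat r_j$ differs by at least 2 from its value when $j$ was last pinned; in that case replace its probe and pin it again. To pin $j$ with current probe $u$, append the row $2P\,u^TF$ to $Z$ and the entry 0 to $\zeta$.
6. Go through the active cuts in order of creation. For the cut $s_i$ with normal $v_i$, choose $\alpha>0$ so that $\alpha v_i$ has $X$-leverage exactly $\theta_\ell$ given the normals marked so far. Mark $\alpha s_i$ if $\alpha\le1/(16\tau)$, and reject $s_i$ otherwise. Return the marked cuts, together with the remainder that makes their sum $s/(8\tau)$.

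The matrix $\Lambda$ is never formed, and $F$ is stored explicitly only at the highest levels.

**Algorithm.**

Input: A separation oracle for $K$ and the numbers $R$ and $L$.
Output: A point of $K$, or a report that $K$ is empty.

1. Let $\mathcal E=\{x+X^T\xi:\|\xi\|\le1\}$ be the ball circumscribed about the cube.
2. Call $\mathrm{Bundle}_h(x,X,0)$. If fewer than $\theta_hM$ cuts are marked, report that $K$ is empty.
3. Write $\|\xi\|^2+\sum_{i=1}^qs_i(x+X^T\xi)^2$ as $(\xi-\xi_0)^TA(\xi-\xi_0)$ plus a constant. Replace $\mathcal E$ by $\{x+X^T\xi:(\xi-\xi_0)^TA(\xi-\xi_0)\le M^2\}$, updating $x$ and $X$ accordingly.
4. After $\lceil L\rceil+1$ iterations of steps 2 and 3, report that $K$ is empty.

Table 1 compares the result with earlier methods.

| Algorithm | Normals | Oracle calls | Other operations |
|---|---|---|---|
| Ellipsoid | arbitrary | $n^2L$ | $n^4L$ |
| Vaidya | arbitrary | $nL$ | $n^{\omega+1}L$ |
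| Random walk | arbitrary | $nL$ | $n^7L$ |
| Jiang et al. | arbitrary | $nL$ | $n^3L$ |
| Theorem 1 | at most $2^{n^\delta}$ | $nL$ | $n^{2.396}L$ |

Table 1: Oracle calls and running times, omitting powers of $\log n$.

## 3 Preliminaries

A vector is *$k$-sparse* if it is a linear combination of at most $k$ elements of $\mathcal N$. A call at level $\ell$ queries the oracle at most $B^\ell$ times, and each marked normal is a positive multiple of a single answer.

Solving the least squares problem in the definition of leverage gives
$$\operatorname{lev}_X(v\mid v_1,\dots,v_k)=(Xv)^T\Big(I+\sum_iXv_iv_i^TX^T\Big)^{-1}Xv.$$
Hence, if $V$ has rows $v_1,\dots,v_k$,
$$\det(I+VX^TXV^T)=\det(I+XV^TVX^T)=\prod_i\big(1+\operatorname{lev}_X(v_i\mid v_1,\dots,v_{i-1})\big).\tag{1}$$
Leverage does not decrease if some $v_i$ are deleted or multiplied by numbers in $(0,1]$, or if rows are appended to $X$.

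The next lemma is the Hanson–Wright inequality [Rudelson and Vershynin 2013], applied to the block diagonal matrix with $k$ blocks equal to $A/k$.

**Lemma 2** *There is an absolute constant $c_0>0$ such that, for a sign sketch $\Pi$ with $k$ rows, a fixed square matrix $A$ and $0<t\le1$,*
$$\Pr\big(|\langle\Pi^T\Pi-I,A\rangle|>t\|A\|_F\big)\le2e^{-c_0kt^2}.$$

The function $\omega(a,b,c)$ is symmetric, monotone, homogeneous and convex, and $\omega(a,b,c)\ge a+b=\omega(a,b,0)$ [Lotti and Romani 1983]. We use two consequences.

- **(M1)** $\omega(1,b,t)-t$ is nonincreasing in $t$. This follows by splitting a product into blocks.
- **(M2)** For $b\ge0$, the function $\omega(1,b+t,t)-t$ is nondecreasing in $t\ge0$. Indeed, it is convex and attains its minimum at $t=0$.

## 4 Analysis

This section proves correctness and bounds the number of oracle calls. The arguments apply to any probes of the kind described in Section 2.

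### 4.1 Properties of bundles

Call an execution of $\mathrm{Bundle}_h$ *regular* if, in every round of every call,
$$\|Yw\|\le\|X'w\|\le2\|Yw\|\ \text{ for all $p$-sparse }w,\qquad\text{and}\qquad \|\hat r-r\|_\infty\le\frac{\|r\|}{8\sqrt P}.\tag{2}$$

**Lemma 3** *An execution is regular with probability $1-e^{-\Omega(B)}$.*

**Proof**
The sketch $\Phi$ is independent of $Y$. The vectors $Yw$ lie in at most $m^p$ subspaces of dimension at most $p$. The unit sphere of each has a $\frac14$-net of at most $9^p$ points. By Lemma 2, $\Phi$ preserves the squared lengths of all net points to within $\frac14$, except with probability $2(9m)^pe^{-c_0pB^2/16}$. It then preserves squared lengths in these subspaces to within a factor $1\pm\frac12$. This gives the first part of (2).

For the second part, $\Psi$ is independent of $r$. Apply Lemma 2 with $A=e_jr^T$ and $t=1/(8\sqrt P)$. A union bound over the $N$ indices and the at most $2M$ rounds completes the proof. ∎

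An input $(x,X,F)$ at level $\ell$ is *admissible* if $F$ vanishes in the slots of levels at most $\ell$, and every nonzero $B^\ell$-sparse $w$ satisfies $Xw\ne0$ and $\|Fw\|\le\|Xw\|$. The input at level $h$ is admissible.

**Theorem 4** *In a regular execution, every call has an admissible input, and every call at level $\ell$ that returns produces a $(B^\ell,\theta_\ell)$-bundle. Moreover, the following hold throughout each call with $\ell\ge1$.*

*(a) $\|r\|\le2\sqrt P$ and $\|r\|_\infty\le2\tau$, and at most $48P/\tau^2\le P$ rows are appended to $Z$.*

*(b) If $j$ is pinned with probe $u$ when $r=r^\circ$, and next escapes when $r=r^\bullet$, then $|(u-e_j)^T(r^\bullet-r^\circ)|\ge1$.*

**Proof**
We show by induction on $\ell$ that an admissible input leads to these conclusions. For $\ell=0$ we have $s(x)=0$ and $\|Fg\|\le\|Xg\|=\frac1{10}$, so (B1)–(B3) hold. Now let $\ell\ge1$ and $\theta=\theta_{\ell-1}$.

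*The recursive call.* The choice of $D$ means that
$$\|Yw\|^2=\min_d\big\{\|Z(w+V^Td)\|^2+\|d\|^2\big\}.\tag{3}$$
At the start of a round there are at most $P-p$ stored cuts. So if $w$ is $p$-sparse, then $\Lambda w$ is $P$-sparse, and
$$\|F'w\|^2=\|F\Lambda w\|^2+\|Dw\|^2\le\|Yw\|^2\le\|X'w\|^2.$$
If $X'w=0$, then $Dw=0$ and $Xw=X\Lambda w=0$, so $w=0$. Thus the input of the recursive call is admissible, and its output is a $(p,\theta)$-bundle.

The round adds $\Lambda g'$ to $g$. By (B2) and (2),
$$\|Z\Lambda g'\|\le\sqrt p,\qquad\|Dg'\|_\infty\le\tfrac14,\qquad\|F\Lambda g'\|_\infty\le\tfrac14.\tag{4}$$
Active multipliers exceed $\frac12$ at the start of a round, so all multipliers stay above $\frac14$. The function $s$ equals $\sum_iy_is_i$ plus the remainders received, and so it is a cut. The stopping rule and (4) give $\|r\|\le\|Xg\|\le2\sqrt P$. In particular, every estimate $\hat r_j$ has error at most $\frac14$.

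*The pins.* Once $2Pu^TF$ is a row of $Z$, (4) shows that $u^Tr$ changes by at most $B\sqrt p/(2P)\le\frac12$ during the rest of the call. An escape requires $r_j$ to change by at least $\frac32$. This proves (b). In particular, no index escapes from the probe $e_j$, so each index is pinned at most three times.

A round changes $r_j$ by at most $\frac14$. Hence $|r_j|\le\tau+\frac12$ up to the first pin of $j$, and $|r_j|\ge\tau-\frac14$ at that pin. After any pin, $r_j$ moves by less than 3 up to the next pin or the end of the call. So from its first pin onward, $j$ satisfies
$$\tau/2\le\tau-10\le|r_j|\le\tau+10\le2\tau.$$
Since $\|r\|^2\le4P$, at most $16P/\tau^2$ indices are ever pinned. This proves (a).

*The rejected cuts.* Let $v_1,\dots,v_k$ be the normals that are active at the end, in order of creation, and let $V$ and $Z$ have their final values. Put
$$z_i=\operatorname{lev}_Z(v_i\mid v_1,\dots,v_{i-1}),\qquad x_i=\operatorname{lev}_X(v_i\mid v_1,\dots,v_{i-1})\le z_i.$$
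Consider the round in which $v_i$ arrived. By (B3) and (2), its $Y$-leverage given the earlier marked normals of its bundle was at least $\theta/4$. By (3), this was its $Z$-leverage given those normals and all the normals then active. Later freezing and pinning can only increase this quantity, so $z_i\ge\theta/4$.

If step 6 rejects $v_i$, then its $X$-leverage given the normals marked so far is less than $(16\tau)^2\theta_\ell=\theta/16$. Those normals are scaled-down copies of some of $v_1,\dots,v_{i-1}$, so $x_i<\theta/16$. Therefore $\log\frac{1+z_i}{1+x_i}\ge\theta/8$ for every rejected $i$.

The matrix $I+VZ^TZV^T$ exceeds $I+VX^TXV^T$ by a positive semidefinite matrix of rank at most $48P/\tau^2$. Each appended row satisfies $|2Pu^TFw|\le2P\sqrt N\|Xw\|$ on the span of the $v_i$. So the first matrix is at most $1+4P^3N\le n^5$ times the second. By (1), the number of rejected cuts is at most
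$$\frac8\theta\cdot\frac{48P}{\tau^2}\cdot5\log n\le\theta P.\tag{5}$$

*The potential.* Let
$$E=s(x)+\tfrac12\sum_{i\text{ stored}}(1-y_i)^2+\tfrac12\|\zeta\|^2.$$
Initially $E=0$, and steps 4 and 5 do not change it. By the choice of $x'$, step 3 increases it by
$$s'(x)+d^T(\sigma+y-\mathbf1)+\zeta^TZ\Lambda g'+\tfrac12\|Yg'\|^2=s'(x')+\tfrac12\|Yg'\|^2.$$
By (2) and (B1), this is at most $q'/100-\theta p$, where $q'$ is the number of new marked cuts.

Each frozen cut contributes at least $\frac18$ to the middle term of $E$, and the first block of $\zeta$ is $Xg$. So if the call performs $t$ rounds and ends with $k$ active cuts,
$$s(x)+\tfrac12\|Xg\|^2\le\frac k{100}-\theta pt.$$
At the end, either $pt=P$ or $\|Xg\|^2\ge P$. By (5), $k\le q+\theta P$, where $q$ is the number of cuts marked in step 6. In both cases,
$$s(x)+\tfrac14\|Xg\|^2\le\frac q{100}-\frac{\theta P}2.$$
Dividing by $8\tau$ gives (B1) for the sum $s/(8\tau)$, because $1/(8\tau)\le\frac12$ and $\theta/(16\tau)\ge\theta_\ell$. Property (B2) follows from $\|Xg\|\le2\sqrt P$ and (a). Property (B3) holds by construction. Finally, the remainder is a cut, since each marked multiple $\alpha s_i$ has $\alpha\le1/(16\tau)\le y_i/(8\tau)$. ∎

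### 4.2 Number of iterations

**Lemma 5** *Suppose that $K\subseteq\mathcal E$ and that $\mathrm{Bundle}_h$ returns cuts satisfying (B1) and (B3) with parameters $(M,\theta_h)$. If $q<\theta_hM$, then $K$ is empty. Otherwise the new ellipsoid contains $K$ and has volume at most $(2n)^{-n}\operatorname{vol}(\mathcal E)$.*

**Proof**
For $z=x+X^T\xi\in K$,
$$0\le\sum_{i=1}^qs_i(z)\le s(z)=s(x)-(Xg)^T\xi\le\frac q{100}-\theta_hM+\frac12.$$
This is impossible if $q<\theta_hM$. In any case it gives $\|\xi\|^2+\sum_is_i(z)^2\le M^2$. The constant discarded in step 3 of the algorithm is nonnegative, so the new ellipsoid contains $K$.

By (1) and (B3), $\det A\ge(1+\theta_h)^q\ge e^{\theta_h^2M/2}\ge n^{8n}$. The ratio of the volumes is therefore $M^n(\det A)^{-1/2}\le(M/n^4)^n\le(2n)^{-n}$. ∎

The first ellipsoid has volume at most $(\sqrt nR)^n$. After $\lceil L\rceil+1$ iterations the volume is less than $(2^{-L}R)^n$, so $K$ must be empty. Each iteration makes at most $M$ oracle calls.

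## 5 Probes and running time

It remains to choose the probes. The exact probe $e_j$ is too expensive to use routinely, because a row of $F$ has to be transformed by every level between the place where it is stored and the place where it is needed. We first try two cheaper probes, and show that the oracle can defeat them only rarely.

The calls in one iteration occupy nodes of a complete $B$-ary tree of height $h$. We draw the randomness for all nodes in advance. At levels $\ell\ge\kappa h$, every probe is exact. For $1\le\ell<\kappa h$, let $t=\ell/h$ and $P=B^\ell$, and put
$$\nu(t)=\min\Big\{\frac14,\frac{\kappa-t}{4\kappa-2}\Big\},\qquad \ell_1=\ell+\lfloor h\nu(t)\rfloor,\qquad \ell_*=\min\{\kappa h,\ \ell+(\kappa-\tfrac12)h\}.$$
Note that $\ell\le\ell_1\le\ell_*$. Level $\ell$ uses two kinds of sketch, each with $N$ columns. A sketch is *owned* by a node and serves all level-$\ell$ calls in the subtree of that node. We write $W$ for the number of leaves of this subtree. All sketches are independent.

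- **Dense sketches.** Each node at level $\ell_1$ owns a sign sketch with $WB^3$ rows.
- **Sparse sketches.** If $\ell\le h/2$, each node at level $\ell+h/2$ owns a sparse sketch; here $W=P\sqrt M$. Let $\lambda=B^3\sqrt M$ and $\beta=PB$. In each of $\lambda$ repetitions $k$, every index $i$ independently receives a uniform bucket $b_k(i)\in\{1,\dots,\beta\}$ and a uniform sign $\chi_k(i)$. The sketch has one row for each pair $(k,b)$. Its $i$th entry is $\chi_k(i)/\sqrt\lambda$ if $b_k(i)=b$, and 0 otherwise.

A sketch $\Pi$ of either kind provides the probe $\Pi^T\Pi e_j$ for $j$. It also keeps a *list* of the indices that have escaped from its probes. The current probe of $j$ is the dense one, unless $j$ is on the dense list. In that case it is the sparse one, unless $j$ is on the sparse list or there is no sparse sketch. Then it is $e_j$. Thus every escape adds a new index to a list.

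### 5.1 Escapes are rare

We first consider vectors that are fixed in advance.

**Lemma 6** *Let $\Pi$ be a sketch of either kind for level $\ell$, and let $\tau=\tau_\ell$. There is an event $\mathcal G$, depending only on $\Pi$ and of probability $1-e^{-\Omega(B)}$, with the following property. For any fixed set $J$ of $P$ indices and fixed vectors $\rho^j$ $(j\in J)$ with $\|\rho^j\|\le4\sqrt P$ and $\|\rho^j\|_\infty\le4\tau$,*
$$\Pr\Big(\mathcal G\ \text{ and }\ \sum_{j\in J}e_j^T(\Pi^T\Pi-I)\rho^j>\frac P2\Big)\le e^{-2WB^2}.$$

**Proof**
For a dense sketch, apply Lemma 2 to $A=\sum_{j\in J}e_j(\rho^j)^T$, which has $\|A\|_F\le4P$. The probability is at most $2e^{-c_0WB^3/64}$, and no event $\mathcal G$ is needed.

For a sparse sketch, let $\mu=\lceil\log_2\beta\rceil$. Call a bucket *crowded* if it contains more than $\mu$ elements of $J$. Let $\mathcal G$ be the event that all of the following hold:

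1. Every bucket contains at most $M/P$ indices.
2. Any two indices share a bucket in at most $2\lambda/\beta$ repetitions.
3. For every set $J$ of $P$ indices, there are at most $BP$ pairs $(j,k)$ such that $j\in J$ lies in a crowded bucket in repetition $k$.

The expected size of a bucket is at most $2M/(PB)$. Also $M/P\ge B^2$ and $\lambda/\beta\ge B^2$. So Chernoff bounds give the first two properties with probability $1-e^{-\Omega(B)}$.

For the third, fix $J$ and one repetition, and let $T$ count the elements of $J$ in crowded buckets. If $T=i>0$, then $i>\mu$ and these elements occupy at most $i/\mu$ buckets. Hence
$$\Pr(T=i)\le\binom Pi\beta^{i/\mu}\Big(\frac i\beta\Big)^i\le\Big(\frac{2e}B\Big)^i.$$
It follows that $\mathsf E\,e^T\le1+1/\lambda$ for large $n$. The total over all repetitions therefore exceeds $BP$ with probability at most $e^{1-BP}$. A union bound over the at most $N^P$ sets $J$ gives the third property.

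Multiplied by $\lambda$, the sum in the lemma is
$$\sum_k\sum_{j\in J}\ \sum_{i\ne j:\ b_k(i)=b_k(j)}\chi_k(j)\chi_k(i)\rho^j_i.$$
On $\mathcal G$, the terms with $i\in J$ contribute at most $P^2(2\lambda/\beta)4\tau=8\tau\lambda P/B$. By the Cauchy–Schwarz inequality, the other terms in crowded buckets contribute at most $BP\cdot\sqrt{M/P}\cdot4\sqrt P=4\lambda P/B^2$. So it suffices to bound the probability that the sum $S$ of the remaining terms exceeds $\lambda P/4$.

Condition on the buckets and signs of the elements of $J$. Then
$$S=\sum_k\sum_{i\notin J}\chi_k(i)\,w_{k,i}(b_k(i)),\qquad w_{k,i}(b)=\sum_{j\in J:\ b_k(j)=b}\chi_k(j)\rho^j_i,$$
where $w_{k,i}(b)$ is taken to be 0 if the bucket $b$ is crowded. The summands are independent, have mean zero, and are bounded by $4\mu\tau$. Their total variance is at most
$$\frac{\lambda\mu}\beta\sum_{j\in J}\|\rho^j\|^2\le\frac{16\mu\lambda P}B\le\lambda P.$$
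Bernstein's inequality gives $\Pr(S>\lambda P/4)\le\exp(-\lambda P/(32\mu\tau))$. Since $\lambda P=WB^3$ and $\mu\tau$ is polylogarithmic, the lemma follows. ∎

The vectors met by the algorithm do depend on $\Pi$. However, they have short descriptions.

**Theorem 7** *With probability $1-e^{-\Omega(B)}$, the execution is regular and every list for level $\ell$ has fewer than $B^\ell$ entries, for every $\ell$.*

**Proof**
Fix a sketch $\Pi$ for level $\ell$. Condition on the oracle's coins and on all randomness other than $\Pi$. No decision made before the owner of $\Pi$ is called depends on $\Pi$, so the owner's input is now fixed.

The *record* of the owner's subtree consists of the oracle's answers within it and the following data for each of its calls:

- the number of rounds;
- the cuts frozen in each round;
- the indices pinned in each round, with the kind of probe used;
- the cuts marked in step 6.

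By Theorem 4(a), a regular execution has a record of $O(W(\log m+\log n))=O(WB)$ bits.

We claim that the record determines the matrices $X$ and $F$ of every call at level at least $\ell$ in the subtree, without reference to $\Pi$. This follows by induction on time. A call above level $\ell$ computes $X'$ and $F'$ from $Z$, $V$, $F$ and randomness on which we have conditioned. The rows of $Z$ come from $X$, $F$ and the probes of that higher level, which do not involve $\Pi$. The rows of $V$ are marked normals returned by children at level at least $\ell$. Step 6 scales these to have prescribed leverages, so they are determined by the child's matrix $X$ and the ordered list of their directions. The points $x$ and the multipliers do depend on $\Pi$, but they affect these matrices only through the record.

For each level-$\ell$ call, the record therefore determines the image under $F$ of the span of the answers received in that call. This subspace has dimension at most $P$. Fix a $1/(8\sqrt N)$-net of its subset $\{\|r\|\le2\sqrt P,\ \|r\|_\infty\le2\tau\}$, consisting of $n^{O(P)}$ points of that subset. Extend the record by naming a net point nearest to $r$ after each round. There are at most $BW/P$ such rounds, so this adds $O(WB\log n)$ bits.

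Suppose that the list of $\Pi$ acquires $P$ entries, and let $J$ be the set of the first $P$. Every probe $u$ for $j$ satisfies $\|u-e_j\|\le\sqrt N$. By Theorem 4(b), for each $j\in J$ there is a difference $\rho^j$ of two named net points such that $e_j^T(\Pi^T\Pi-I)\rho^j\ge\frac34$. Naming $J$ and these ordered pairs takes $O(P\log n)$ more bits.

Thus $(J,(\rho^j)_{j\in J})$ belongs to a family of at most $e^{WB^2}$ possibilities, and this family does not depend on $\Pi$. By Lemma 6, the probability that the execution is regular and this list reaches $P$ entries is at most $e^{-\Omega(B)}+e^{-WB^2}$. Lemma 3 and a union bound over the $O(M)$ sketches finish the proof. ∎

### 5.2 Implementation

In this section, $O^*$ hides a factor $B^C$, where $C$ is an absolute constant, as well as constants depending on $h$. Let $\gamma_1,\gamma_2,\gamma_3$ be the three terms defining $\gamma$. Note that $\gamma_1\ge\omega$ and $\gamma_2\ge\frac32+\kappa\ge\frac94$.

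**Theorem 8** *On the event of Theorem 7, an iteration can be implemented with $O^*(n^\gamma)$ operations.*

**Proof**
A call does not in general store $F$. It stores a *table* $\Omega F$, where $\Omega$ consists of the following rows.

- **(T1)** The sketches $\Psi$ for all rounds in its subtree.
- **(T2)** The identity matrix, if its level is at least $\kappa h$.
- **(T3)** Every dense sketch that serves a call in its subtree.
- **(T4)** For each $\ell$ such that its level is at least $\ell_*$, every sparse sketch that serves a level-$\ell$ call in its subtree, together with $e_j^T$ for each $j$ on the list of that sketch.
- **(T5)** For each $\ell$ such that its level lies in $[\ell,\ell_*]$, the current probes of the indices on the dense list now in use for level $\ell$.

Every row that a child needs when it starts is available to its parent. For (T5), this uses $\ell_1\le\ell_*$: the dense list is empty when a call at level $\ell_*$ starts. The parent computes the child's table by
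$$\Omega F'=\Omega F+\big((\Omega F)V^T+\Omega_{\rm act}\big)D,\tag{6}$$
where $\Omega_{\rm act}$ consists of the columns of $\Omega$ in the slots of the active cuts. At the root all tables are zero. The sketches in the tables have $O^*(n)$ rows in all, so drawing them costs $O^*(n^2)$.

*Basic work and tables.* At level $th$ there are $O^*(n^{1-t})$ rounds, and $Z$, $V$ and $\Phi$ have $O^*(n^t)$ rows. Apart from forming the child's table and the pinned rows, a round costs $O^*(n^{\omega(1,t,t)})$. Here we compute $Z\Lambda$ as $Z+(ZV^T)D$ and $\hat r$ as $\Psi^T((\Psi F)g)$.

Step 6 is a symmetric elimination on the Gram matrix of the vectors $Xv_i$. We process the first half of the vectors recursively, form the Schur complement on the second half, and process that half recursively. This has the same cost bound as a round.

Parts (T1), (T2), (T4) and (T5) have $O^*(n^{\min\{1,t+1-\kappa\}})$ rows. To see this for (T4), note that the sketches owned within the subtree have $O^*(n^t)$ rows together. A sparse sketch for level $t'h$ owned by an ancestor has $O^*(n^{t'+1/2})$ rows, where $t'\le\frac12$ and $t'+\kappa-\frac12\le t$. The total cost of the basic work, and of (6) for these parts, therefore has exponent at most
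$$1-t+\omega(1,\min\{1,t+1-\kappa\},t)\le\gamma_1.$$
The inequality follows from (M2) for $t\le\kappa$ and from (M1) for $t\ge\kappa$.

*Dense probes.* The dense sketches owned within the subtree have $O^*(n^t)$ rows and are covered by the last bound. A dense sketch for a level $t'h\le th$ owned by an ancestor has $O^*(n^{t'+\nu(t')})$ rows. By (M1), the exponent of the cost of carrying it is largest when $t=t'$, where it equals
$$1-t+\omega(1,t+\nu(t),t).\tag{7}$$
This also covers the dense pins of each round, since they are at most $P$ rows of $\Pi^T(\Pi F)$. For $t\le\frac12$, (7) is at most $\gamma_3$ by (M2). On $[\frac12,\kappa]$ it is convex, with endpoint values $\gamma_3$ and $1-\kappa+\omega(1,\kappa,\kappa)\le\gamma_1$.

All other pins are read from (T2) or (T5). It remains to bound the cost of updating the tables when a list grows. Fix the level $\ell=th$ at which the escapes occur.

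*Escapes from dense probes.* By Theorem 7, there are at most $B^{h-\ell_1}B^\ell=O^*(n^{1-\nu(t)})$ of these. For each one, we obtain the new probe $u$ and the row $u^TF$ at the ancestor at level $\ell_*$. If $u=e_j$, this row is in (T2) or (T4). If $u$ is a sparse probe, the row is a combination of $\lambda$ rows of (T4), and computing it and $u$ costs $O^*(n^{3/2})$. This case occurs only for $t\le\frac12$, where $\nu(t)=\frac14$, so its total cost is $O^*(n^{9/4})$.

We then pass these rows down to level $\ell$ by (6), adding them to the tables on the way. The escapes of each round are handled in batches of at most $\lceil n^f\rceil$ rows, where $f=\max\{0,t-\nu(t)\}$. There are $O^*(n^{1-t})$ batches in all, so the total cost has exponent
$$1-t+\omega\big(1,\ \min\{\kappa,t+\kappa-\tfrac12\},\ f\big).\tag{8}$$
For $t\le\frac14$ this equals $\frac32+\kappa\le\gamma_2$. For $\frac14\le t\le\frac12$ it is at most $\gamma_2$ by (M2). On $[\frac12,\kappa]$ it is convex, with endpoint values $\gamma_2$ and $1-\kappa+\omega(1,\kappa,\kappa)\le\gamma_1$.

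*Escapes from sparse probes.* By Theorem 7, there are at most $\sqrt M$ of these. For each one, we read the row $e_j^TF$ at level $\kappa h$ and pass it down to level $\ell$ by (6), updating (T4) and (T5) on the way. This costs $O^*(n^{1+\kappa})$ per escape, and $O^*(n^{3/2+\kappa})$ in all.

Finally, the new ellipsoid is obtained by a Cholesky factorization and a constant number of matrix products and inversions, at cost $O^*(n^\omega)$. ∎

**Proof (of Theorem 1)**
Choose $h$ so large that the bound of Theorem 8 is $O(n^{\gamma+\varepsilon})$. Restart an iteration with new randomness if it exceeds this bound, attempts a division by zero, produces a negative multiplier, or ends with an output that violates (B1). By Theorems 4, 7 and 8, a restart has probability $e^{-\Omega(B)}$.

An iteration that is not restarted returns valid cuts satisfying (B1) and (B3). So Lemma 5 applies to it, and the final answer is always correct. The expected number of attempts is $O(L)$, and each makes at most $M=n\,\mathrm{polylog}\,n$ oracle calls. ∎

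**Numerical values.** Alman et al. [2025] bound $\omega(1,1,t)$ by $2.042776$, $2.092351$, $2.152770$, $2.220639$ and $2.293941$ at $t=0.5$, $0.6$, $0.7$, $0.8$ and $0.9$. Le Gall [2012] shows that $\omega(1,1,0.3)=2$, which implies $\gamma_2=\frac32+\kappa$ for $\kappa\ge\frac56$. Also $\gamma_3\le\frac34+\frac34\omega(1,1,\frac23)$. By convexity we obtain:

- With $\kappa=0.895$, the three terms are at most $2.3953$, $2.395$ and $2.35$.
- If $\omega\le9/4$, interpolate between $t=0.5$ and $t=1$. With $\kappa=0.8424$, they are at most $2.3423$, $2.3424$ and $2.334$.
- If $\omega=2$, then with $\kappa=\frac34$ all three equal $\frac94$.

## 6 A generalization

The usual reduction from optimization to feasibility adds only the subgradients of the objective to the set of normals.

**Theorem 9** *Let $K$ be as in Theorem 1, nonempty and closed. Let $f:\mathbb R^n\to\mathbb R$ be a convex function given by an oracle for values and subgradients. Suppose that these subgradients and the normals for $K$ together belong to a fixed set of at most $2^{n^\delta}$ vectors. Then for $0<\eta<1$ we can find $x\in K$ with*
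$$f(x)-\min_Kf\le\eta\,\big(\max_Kf-\min_Kf\big)$$
*within the bounds of Theorem 1, with $L$ replaced by $L+\log_2(1/\eta)$.*

**Proof**
Run the algorithm, answering each feasible query with a subgradient of $f$. If that subgradient is zero, the query is optimal and we stop. Otherwise, return the best feasible query at the end.

Let $x^*$ minimize $f$ on $K$, and let $K_\eta=x^*+\eta(K-x^*)$. Every point of $K_\eta$ has the required accuracy. If no feasible query has it, then every answer is valid for $K_\eta$, so $K_\eta$ survives every iteration by Lemma 5. This is impossible, because $K_\eta$ contains a cube of width $\eta2^{-L}R$. ∎

The theorem covers linear objectives and maxima of quasi-polynomially many affine functions. For an explicit linear program with $z\ge n$ nonzero coefficients, the oracle takes $O(z)$ operations. Under the assumptions of Theorem 1, feasibility can therefore be solved in expected time $O\big((nz\log^cn+n^{2.396})L\big)$.

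## 7 Extensions

The exponent $c$ in Theorem 1 grows exponentially with the height $h$, so the algorithm is not practical as it stands. It would be useful to have a version that loses only a constant factor at each level.

We do not know whether $\gamma$ is optimal. When $\omega=2$, the value $9/4$ comes from balancing the cost of storing $F$ explicitly against the cost of fetching about $\sqrt n$ exact rows per iteration. The main question left open is whether linear programs given by an oracle can be solved with $n^{\omega+o(1)}L$ operations.
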